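# Kernel Choice in Regression Discontinuity Designs with Many Covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the kernel matters for the covariate-adjusted local linear regression discontinuity estimator when the number $p$ of covariates is large, and find that it determines the rate of convergence. With any monotone kernel other than the uniform one, the estimator can have a bias of first order in the bandwidth $h$, even if the treatment has no effect on anyone. The sharp order of this bias is $h\sqrt{p/(nh)}$ for arbitrary covariates and $p/n$ for covariates with balanced leverage. The usual rate $n^{-2/5}$ can therefore be lost once $p$ exceeds $n^{2/5}$ or $n^{3/5}$, respectively, and the post-Lasso estimator can inherit the problem. The uniform kernel has no such bias, even if $p$ is a constant fraction of the effective sample size. A simple instrumental variables estimator gives every kernel this property. It is asymptotically normal without sparsity, and its textbook standard error is consistent when the effect is constant.

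## 1 Introduction

Regression discontinuity (RD) estimates are usually computed by local linear regression. The reason is that this method has a boundary bias of order $h^2$, whereas a local average has a bias of order $h$ (Fan and Gijbels, 1996). The kernel is regarded as a detail. The triangular kernel is optimal (Cheng, Fan and Marron, 1997), but it improves only constants, and the choice is thought to have little practical impact (Lee and Lemieux, 2010).

Covariates are typically added linearly to the kernel-weighted regression (Calonico et al., 2019). Kreiß and Rothe (2023) let their number grow and select among them with a localized Lasso. They recover the low-dimensional bias and variance formulas when, up to logarithms, fewer than $\sqrt{nh}$ covariates are relevant. In their theory, too, the kernel enters only through two constants. Specifications can easily be larger than this, for instance when they contain site fixed effects (Fort et al., 2022).

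In this paper, we ask whether a local linear estimator with many covariates still removes the bias of order $h$. Among monotone kernels, it does so for all covariate distributions if and only if the kernel is uniform. For every other kernel we find the exact worst-case order of the remaining bias. The examples that attain it have no treatment effect, and the conditional means of the outcome and of all covariates are exactly linear in the running variable, so the existing formulas predict no bias at all. We then show that the problem disappears if the kernel is used to build an instrument instead of a regression weight.

Existing analyses of linear adjustments keep the dimension fixed (Calonico et al., 2019; Ma, Sasaki and Yu, 2026) or impose enough sparsity to make the new term negligible (Kreiß and Rothe, 2023; Arai, Otsu and Seo, 2021). Noack, Olma and Rothe (2021) avoid in-sample fitting through cross-fitting, assuming that the estimated adjustment concentrates around a deterministic function. We do not need this assumption, which generally fails for local least squares when $p\asymp nh$.

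Our results also relate to work on randomized experiments, where adjusting for many covariates creates a bias through leverage (Lei and Ding, 2021; Lu, Yang and Wang, 2023). In a balanced experiment that bias stems from effect heterogeneity. It has an RD counterpart, which appears as a separate term below. The bias studied here arises without any treatment effect, and is caused by smoothing in the running variable. Our positive result shares with Lu, Yang and Wang (2023) the use of a projection that does not depend on the assignment, which leads to a linear-plus-quadratic statistic. Cattaneo, Jansson and Newey (2018) treat approximately correctly specified linear models with many covariates.

Section 2 describes the estimators and summarizes the findings. Section 3 contains the assumptions and theorems, and Section 4 concludes. The proofs are in the Appendix.

## 2 Setup and Method

### 2.1 Setup and Preliminaries

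We observe an i.i.d. sample $(Y_i,X_i,Z_i)$, $i=1,\dots,n$, of an outcome, a running variable and covariates $Z_i\in\mathbb R^p$. The distribution and $p\ge1$ may depend on $n$. Treatment is $T_i=\mathbb 1(X_i\ge0)$. Put
$$m(x,z)=\mathbb E(Y_i\mid X_i=x,Z_i=z),\qquad \tau(z)=m(0+,z)-m(0-,z).$$
The RD parameter is $\tau_Y=\mathbb E(\tau(Z_i)\mid X_i=0)$. We measure effect heterogeneity by $\Delta_n=\sup_z|\tau(z)-\tau_Y|$.

With $V_i=(1,T_i,X_i/h,T_iX_i/h)^\top$, the *linear adjustment estimator* $\hat\tau_h$ is the coefficient on $T_i$ that minimizes
$$\frac1{nh}\sum_{i=1}^nK(X_i/h)\,(Y_i-V_i^\top\theta-Z_i^\top\gamma)^2.\tag{2.1}$$

The *post-Lasso estimator* of Kreiß and Rothe (2023), here with bandwidth $h$ in both steps, first adds the penalty $\lambda\sum_k\hat\sigma_k|\gamma_k|$ to (2.1). Here $\lambda=O(\sqrt{\log p/(nh)})$, and $\hat\sigma_k^2$ is the sample variance of $h^{-1/2}K(X_i/h)Z_i^{(k)}$. It then minimizes (2.1) using only the selected covariates.

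Let $\mu_j=\int_0^1a^jK(a)\,da$. The equivalent kernel of local linear regression is
$$\kappa(a)=K(a)g(a),\qquad g(a)=\frac{\mu_2-\mu_1a}{\mu_0\mu_2-\mu_1^2}.$$
It satisfies $\int_0^1\kappa=1$ and $\int_0^1a\kappa(a)\,da=0$. The usual bias and variance constants are $C_{\mathcal B}=\int_0^1a^2\kappa(a)\,da$ and $C_{\mathcal S}=\int_0^1\kappa^2$.

We call the $N$ units with $|X_i|<h$ the *window*. Let $M$ be the $N\times N$ residual-maker matrix of the unweighted regression on $(1,Z_i)$ in the window, so that $1-M_{ii}$ is the leverage of unit $i$. Define
$$d=\operatorname{tr}M,\qquad \omega_i=M_{ii}/d,\qquad \bar\tau=\sum_i\omega_i\tau(Z_i).$$
Thus $\bar\tau$ is a convex average of conditional effects, and it equals $\tau_Y$ if $\Delta_n=0$.

### 2.2 Proposed Method

Our alternative to (2.1) has two steps.

1. For each unit in the window, compute $w_i=(2T_i-1)\,\kappa(|X_i|/h)$.
2. In the window, run an *unweighted* instrumental variables regression of $Y_i$ on $T_i$, with instrument $w_i$ and controls $(1,X_i,T_iX_i,Z_i)$.

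If $\tilde M$ is the residual-maker matrix of these controls, the estimator and its textbook homoskedastic standard error are
$$\check\tau_h=\frac{w^\top\tilde MY}{w^\top\tilde MT},\qquad \widehat{\rm se}^2=\frac{\|\tilde M(Y-\check\tau_hT)\|^2}{\operatorname{tr}\tilde M-1}\cdot\frac{w^\top\tilde Mw}{(w^\top\tilde MT)^2}.$$
For the uniform kernel, $\kappa(a)=4-6a$ and hence $\tilde Mw=8\tilde MT$. In that case $\check\tau_h=\hat\tau_h$, and $\widehat{\rm se}$ is the ordinary least squares standard error.

### 2.3 Overview of Main Results

Without covariates, the estimation error is of order
$$r_n=h^2+(nh)^{-1/2},$$
which is $n^{-2/5}$ for $h\asymp n^{-1/5}$. The following table shows what covariates add in the worst case when the effect is constant.

| Estimator | Covariates | Additional error | Largest $p$ compatible with rate $n^{-2/5}$ |
|---|---|---|---|
| $\hat\tau_h$, non-uniform kernel | arbitrary | $h\sqrt{p/(nh)}$ | $n^{2/5}$ |
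| $\hat\tau_h$, non-uniform kernel | balanced leverage | $p/n$ | $n^{3/5}$ |
| $\hat\tau_h$, uniform kernel; or $\check\tau_h$, any kernel | arbitrary | none | any fixed fraction of $N\asymp n^{4/5}$ |

The mechanism is as follows. Once the covariates are partialled out of (2.1), a unit's kernel weight is effectively multiplied by one minus its weighted leverage. That leverage increases with the kernel weight. Units whose covariate values are rare are therefore smoothed with a flatter kernel than other units. If the two types also have different slopes in $X_i$, a common linear trend cannot remove the first-order bias of both. A uniform kernel is already flat, so this does not happen.

## 3 Theoretical Analysis

### 3.1 Assumptions

**Assumption (K):** (Kernel). *$K$ is symmetric and vanishes outside $(-1,1)$. On $[0,1)$ it is finite, positive and non-increasing.*

We call $K$ uniform if it is constant on $(0,1)$.

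**Assumption (BW):** (Bandwidth). *$h\to0$, $nh\to\infty$, and $\limsup_n p/\mathbb EN<1$.*

**Assumption (D):** (Differentiability). *In a fixed neighborhood of zero, $X_i$ has a conditional density given $Z_i=z$, and*
$$f(x|z)=f(0|z)\{1+s(z)x+t(z)x^2+O(|x|^3)\},$$
$$m(x,z)=m_\pm(z)+m_\pm'(z)x+\tfrac12m_\pm''(z)x^2+O(|x|^3)\quad\text{for }\pm x>0.$$
*The functions $s,t,m_\pm,m'_\pm,m''_\pm$, the constants in the remainders, and $\mathbb E(Y_i^4\mid X_i=x,Z_i=z)$ are bounded uniformly in $x$, $z$ and $n$. Moreover, $f_X(0)=\mathbb Ef(0|Z_i)$ is bounded away from zero and infinity.*

Smoothness of $f(x|z)$ expresses that the covariates are predetermined, in the spirit of Lee (2008). It is more restrictive than smoothness of $\mathbb E(Z_i\mid X_i=x)$. In exchange, we need no sparsity, moment or eigenvalue conditions on $Z_i$, and $m$ need not be linear in $z$. Since $\hat\tau_h$ and $\check\tau_h$ are unchanged when a linear function of $Z_i$ is subtracted from $Y_i$, it suffices that (D) holds after such a subtraction.

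The last two assumptions are used only where stated.

**Assumption (BL):** (Balanced Leverage). *$\max_i(1-M_{ii})=O_P(p/(nh))$ and $p\log n=o(nh)$.*

**Assumption (RES):** (Residuals). *$\operatorname{Var}(Y_i\mid X_i=x,Z_i=z)=\sigma_\pm^2(z)+O(|x|)$ for $\pm x>0$, uniformly, with $\sigma^2_\pm$ bounded away from zero. Moreover, with $\alpha_i=\{m_+(Z_i)+m_-(Z_i)\}/2$, we have $\max_i|(M\alpha)_i|=o_P(\sqrt{nh})$.*

The second part of (RES) is a Lindeberg condition. It holds if $m_++m_-$ is affine in $z$, which is automatic for one set of group dummies. It also holds if the largest leverage tends to zero.

### 3.2 Main Results and Discussion

We begin with an upper bound for all kernels.

**Theorem 1.** *Under (K), (BW) and (D), $\hat\tau_h$ is uniquely defined with probability tending to one, and*
$$\hat\tau_h-\tau_Y=O_P\left(r_n+\Delta_n\frac p{nh}+h\sqrt{\frac p{nh}}\right).$$
*If (BL) also holds, the last term can be replaced by $p/n$.*

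Two designs show that both versions of the last term are attained. In each, $\varepsilon_i$ is independent standard normal noise, (D) holds, and the treatment has no effect.

**Design A (group dummies).** With probability $1/2$, $Z_i=0$. Otherwise $Z_i$ is drawn uniformly from the $p$ standard basis vectors. Independently, $X_i$ is uniform on $(-1,1)$. The outcome is $Y_i=X_i+\varepsilon_i$ if $Z_i=0$, and $Y_i=1+\varepsilon_i$ otherwise.

**Design B (dummies interacted with a heavy-tailed variable).** Let $q=nh/p$. Draw independently a random sign $\xi_i$, a uniformly chosen standard basis vector $E_i\in\mathbb R^p$, and a variable $D_i$ that equals $\sqrt q$ with probability $1/q$ and $1$ otherwise. Given these, $X_i$ has density $(1+\xi_ix)/2$ on $(-1,1)$. Put $Z_i=\xi_iD_iE_i$ and $Y_i=\xi_i+\varepsilon_i$.

**Theorem 2.** *Suppose $K$ satisfies (K) and is not uniform, $h\to0$, and $p=o(nh)$. There are constants $C_1,C_2>0$, depending only on $K$, with the following properties.*

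*(a) In Design A,*
$$\hat\tau_h=(C_1+o_P(1))\,\frac pn+O_P(r_n),\qquad C_1=\frac1{\mu_0}\int_0^1K(a)\kappa(a)a\,da.$$
*If $p\log n=o(nh)$, then (BL) holds, and the post-Lasso estimator equals $\hat\tau_h$ with probability tending to one.*

*(b) In Design B,*
$$\hat\tau_h=(C_2+o_P(1))\,h\sqrt{\frac p{nh}}+O_P(r_n).$$

Direct integration gives $C_1=1/5$ for the triangular kernel and $C_1=24/133$ for the Epanechnikov kernel.

The last theorem concerns $\check\tau_h$, and thus includes $\hat\tau_h$ with the uniform kernel. Bars and $\operatorname{cov}_\omega$ denote means and covariances of functions of $Z_i$ under the weights $\omega_i$. Define the bounded sequence
$$\mathcal B_n=C_{\mathcal B}\left\{\tfrac12\overline{(m_+''-m_-'')}+\operatorname{cov}_\omega(s,m_+'-m_-')-\bar s\operatorname{cov}_\omega(s,\tau)\right\}+(C_{\mathcal B}-\tfrac13)\operatorname{cov}_\omega(t,\tau).$$
For a constant effect, this is the usual local linear bias in a population whose covariate distribution at the cutoff is given by the $\omega_i$.

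**Theorem 3.** *Suppose (K), (BW) and (D) hold.*

*(a) We have $\check\tau_h=\bar\tau+O_P(r_n)$. If $\min_iM_{ii}$ is bounded away from zero with probability tending to one, the estimator with instrument $w_i/M_{ii}$ equals $\tau_Y+O_P(r_n)$.*

*(b) If also (RES) holds and $nh^5=O(1)$, there is a random sequence $\mathcal S_n$ of exact order $(nh)^{-1/2}$ such that*
$$\frac{\check\tau_h-\bar\tau-h^2\mathcal B_n}{\mathcal S_n}\overset d\to\mathcal N(0,1).$$

*(c) Under the conditions of (b), the ratio $\mathcal S_n^2/\widehat{\rm se}^2$ tends to one in probability if $\Delta_n\to0$. It is at most $1+o_P(1)$ if no $M_{ii}$ lies in $(0,1/2)$, as is the case for group dummies. It always differs from one by at most $1/C_{\mathcal S}+o_P(1)$, and $C_{\mathcal S}\ge4$.*

**Remark 1 (Undersmoothing).** Even without covariates, the rate $n^{-2/5}$ requires $h\asymp n^{-1/5}$. No other bandwidth sequence can therefore move the thresholds in the table. Nor need undersmoothing restore valid inference. If $p/n^{2/3}\to\infty$ in Design A, then $\sqrt{nh}\,\hat\tau_h\to\infty$ in probability for every bandwidth with $p=o(nh)$ and $nh^5=O(1)$. Any interval around $\hat\tau_h$ of length $O_P((nh)^{-1/2})$ then has limiting coverage zero.

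**Remark 2 (Role of the Lasso).** Theorem 2 is consistent with Kreiß and Rothe (2023). All $p$ dummies are relevant in Design A, and their sparsity conditions fail once $p/n$ dominates $r_n$. The theorem shows that selection offers no protection when many covariates are useful. Their assumption of a continuous kernel happens to exclude the one monotone kernel that is free of the bias.

**Remark 3 (Heterogeneous Effects).** The term $\Delta_np/(nh)$ in Theorem 1 is the counterpart of the leverage bias in experiments, and it can exceed the kernel term. It arises from reweighting true conditional effects, and so cannot produce an effect when all of these are zero. The kernel term can. The instrument $w_i/M_{ii}$, a leave-one-out rescaling, removes both.

**Remark 4 (Asymptotic Variance).** Suppose the effect is constant, $m_\pm$ are affine in $z$, and $\sigma_\pm^2\equiv\sigma^2$. Then (A.7) below gives $\mathcal S_n^2=4C_{\mathcal S}\sigma^2(1+o_P(1))/d$. This is the low-dimensional variance with $N$ replaced by the degrees of freedom $d$. Since the bias is proportional to $C_{\mathcal B}$, the estimator $\check\tau_h$ retains the classical advantage of the triangular kernel.

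## 4 Concluding Remarks

With many covariates, weighting the covariate fit by a non-uniform kernel can undo the bias reduction of local linear regression. Researchers who adjust in-sample can avoid this with the uniform kernel, or by moving the kernel into an instrument. Our results are asymptotic and concern deterministic bandwidths. The constant $C_1$ is moderate, so with group dummies the bias matters only when groups are small and slopes differ substantially. As in any RD analysis, the term $h^2\mathcal B_n$ must still be handled, by undersmoothing or through a bound as in Armstrong and Kolesár (2018).

## References

Arai, Y., T. Otsu and M. H. Seo (2021). Regression discontinuity design with potentially many covariates. arXiv:2109.08351.

Armstrong, T. B. and M. Kolesár (2018). Optimal inference in a class of regression models. *Econometrica* 86, 655–683.

Calonico, S., M. D. Cattaneo, M. H. Farrell and R. Titiunik (2019). Regression discontinuity designs using covariates. *Review of Economics and Statistics* 101, 442–451.

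Cattaneo, M. D., M. Jansson and W. K. Newey (2018). Inference in linear regression models with many covariates and heteroscedasticity. *Journal of the American Statistical Association* 113, 1350–1361.

Cheng, M.-Y., J. Fan and J. S. Marron (1997). On automatic boundary corrections. *Annals of Statistics* 25, 1691–1708.

Fan, J. and I. Gijbels (1996). *Local Polynomial Modelling and Its Applications*. Chapman & Hall.

Fort, M., A. Ichino, E. Rettore and G. Zanella (2022). Multi-cutoff RD designs with observations located at each cutoff: problems and solutions. IZA Discussion Paper 15051.

Heyde, C. C. and B. M. Brown (1970). On the departure from normality of a certain class of martingales. *Annals of Mathematical Statistics* 41, 2161–2165.

Kreiß, A. and C. Rothe (2023). Inference in regression discontinuity designs with high-dimensional covariates. *Econometrics Journal* 26, 105–123. arXiv:2110.13725.

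Lee, D. S. (2008). Randomized experiments from non-random selection in U.S. House elections. *Journal of Econometrics* 142, 675–697.

Lee, D. S. and T. Lemieux (2010). Regression discontinuity designs in economics. *Journal of Economic Literature* 48, 281–355.

Lei, L. and P. Ding (2021). Regression adjustment in completely randomized experiments with a diverging number of covariates. *Biometrika* 108, 815–828.

Lu, X., F. Yang and Y. Wang (2023). Debiased regression adjustment in completely randomized experiments with moderately high-dimensional covariates. arXiv:2309.02073.

Ma, J., Y. Sasaki and Z. Yu (2026). Generic covariate adjustment for regression discontinuity designs. arXiv:2609.29249.

Noack, C., T. Olma and C. Rothe (2021). Flexible covariate adjustments in regression discontinuity designs. arXiv:2107.07942, revised 2026.

Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics* 12, 389–434.

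## Appendix A: Proofs

### A.1 Notation and Overview

Normalize $K(0)=1$ and label the units in the window $1,\dots,N$. Put
$$U_i=X_i/h,\quad S_i=2T_i-1,\quad A_i=|U_i|,\quad K_i=K(A_i),\quad R_i=(1,A_i)^\top,\quad \pi_n=p/(nh).$$
Dropping the index $i$ gives the stacked vector or matrix. The letters $c,C$ denote positive constants, $O(\cdot)$ terms are uniform in $i$, and "w.p.a.1" means with probability approaching one. By (BW) and (D), both $N$ and $d\ge N-p-1$ are of exact order $nh$ w.p.a.1.

Let $\langle x,y\rangle_K=\sum_iK_ix_iy_i$. For a subspace $L\subset\mathbb R^N$, let $\Pi_L$ be the projection onto $L$ in this inner product. Define the symmetric matrix $Q_L$ by $x^\top Q_Ly=\langle x,y-\Pi_Ly\rangle_K$. Then $\|Q_L\|\le1$ and $(Q_L)_{ii}=K_i(1-\ell_i)$. The leverages $\ell_i=(\Pi_L)_{ii}$ lie in $[0,1]$, sum to $\dim L$, and increase with $L$.

Let $\mathcal Z$ be generated by window membership and the covariates. Write $s_i=s(Z_i)$, and similarly for other functions. Given $\mathcal Z$, the pairs $(U_i,Y_i)$ are independent, and $U_i$ has density
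$$\tfrac12\{1+hs_iu+h^2t_i(u^2-\tfrac13)+O(h^3)\},\qquad |u|<1.\tag{A.1}$$
Moreover,
$$m(X_i,Z_i)=\alpha_i+\tfrac12\tau_iS_i+h\beta_iU_i+h\delta_iA_i+h^2(\phi_i+\psi_iS_i)A_i^2+O(h^3),\tag{A.2}$$
where $\beta=(m_+'+m_-')/2$, $\delta=(m_+'-m_-')/2$, $\phi=(m_+''+m_-'')/4$ and $\psi=(m_+''-m_-'')/4$.

Given only window membership, the $(A_i,Z_i)$ are i.i.d. Their density is $1+O(h^2)$ relative to the product of the uniform law and the law of $Z_i$ given $X_i=0$. Hence, for bounded functions $F_1,F_2$,
$$\frac1N\sum_iF_1(A_i)F_2(Z_i)=\Big(\int_0^1F_1\Big)\,\mathbb E(F_2(Z_i)\mid X_i=0)+O_P(r_n).\tag{A.3}$$

Theorems 1 and 2 follow from an expansion obtained by conditioning on $\mathcal Z$ and $A$, which fixes the kernel weights but leaves the signs $S_i$ random. For Theorem 3 it suffices to condition on $\mathcal Z$.

### A.2 Preliminary Results

**Lemma A.1.** *Let $(x_i,y_i)$, $i\le N$, be independent pairs with bounded fourth moments, and let $B$ be non-random with $\|B\|\le1$. Then $x^\top By$ has mean $(\mathbb Ex)^\top B\,\mathbb Ey+\sum_iB_{ii}\operatorname{Cov}(x_i,y_i)$ and variance $O(N)$.*

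*Proof.* Center $x$ and $y$. The two resulting linear terms have variances at most $C\|B\,\mathbb Ey\|^2$ and $C\|B^\top\mathbb Ex\|^2$. The bilinear term has variance at most $C\sum_{i,j}B_{ij}^2$. All three bounds are $O(N)$. ∎

The next lemma bounds a weighted fit without any lower bound on the weights or on the eigenvalues of the design.

**Lemma A.2.** *Let $L$ be a fixed subspace of dimension $k$ that contains the constants. Let $(K_i,x_i)$ be independent, with $0<K_i\le1$, $|x_i|\le1$ and $\mathbb EK_ix_i=0$. Then $\mathbb E\|\Pi_Lx\|_K^2\le4k$.*

*Proof.* Fix $i$, and minimize $\sum_{j\ne i}K_j(x_j-v_j)^2$ over $v\in L$ subject to $v_i=u$. The minimum equals $c_i(u-u_i)^2$ plus a constant, where $c_i\ge0$ and $u_i$ do not depend on $(K_i,x_i)$. Therefore
$$(\Pi_Lx)_i=\ell_ix_i+y_i,\qquad \ell_i=\frac{K_i}{K_i+c_i},\qquad y_i=\frac{c_iu_i}{K_i+c_i}.$$
Let $y_i^\circ=c_iu_i/(1+c_i)$. This is the fitted value at $i$ when $(K_i,x_i)=(1,0)$. It is thus bounded by $\sqrt N$ and independent of $(K_i,x_i)$, so that $\mathbb EK_ix_iy_i^\circ=0$. Moreover,
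$$K_i|y_i-y_i^\circ|\le \frac{K_i|y_i|}{1+c_i}\le\sqrt{\ell_i}\,\sqrt{K_i}\,|y_i|.$$
Put $\Phi=\|\Pi_Lx\|_K^2=\langle x,\Pi_Lx\rangle_K$, and note that $\|y\|_K\le\sqrt\Phi+\sqrt k$. The Cauchy–Schwarz inequality gives
$$\Phi\le k+\sum_iK_ix_iy_i^\circ+\sqrt k\,(\sqrt\Phi+\sqrt k).$$
Hence $\mathbb E\Phi\le2k+\sqrt{k\,\mathbb E\Phi}$, which implies the claim. ∎

**Lemma A.3.** *Let $\ell_i\in[0,1]$ be random with $\sum_i\ell_i\le p+2$, and let $\hat G=N^{-1}\sum_iK_i(1-\ell_i)R_iR_i^\top$. Then $\lambda_{\min}(\hat G)\ge c$ w.p.a.1. The function $\hat g(a)=(1,0)\hat G^{-1}(1,a)^\top$ satisfies $\sup_{[0,1]}|\hat g-g|=O_P(\pi_n+r_n)$.*

*Proof.* Choose $\epsilon>0$ such that $\sum_i(1-\ell_i)\ge4\epsilon N$ w.p.a.1. For small $\eta>0$ and every unit vector $v\in\mathbb R^2$, the set $\{a\in(0,1):|v_1+v_2a|<\eta\}$ is an interval of length at most $\epsilon$. By the Dvoretzky–Kiefer–Wolfowitz inequality, w.p.a.1 and simultaneously for all $v$, at most $3\epsilon N$ of the $A_i$ lie in this interval or in $(1-\epsilon,1)$. The remaining units give $v^\top\hat Gv\ge\epsilon\eta^2K(1-\epsilon)$.

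By (A.3), $\hat G$ differs from $(\mu_{j+k})_{j,k=0,1}$ by $O_P(\pi_n+r_n)$. The second claim follows. ∎

From now on, $Q$, $\ell_i$, $\hat G$ and $\hat g$ refer to the subspace $\operatorname{span}(1,A,Z)$.

**Lemma A.4.** *Under (K), (BW) and (D), $\hat\tau_h$ is unique w.p.a.1, and*
$$\hat\tau_h-\tau_Y=\frac1N\sum_i\hat g(A_i)\Big\{Q_{ii}(\tau_i-\tau_Y)+2hA_iQ_{ii}\beta_i+2hA_is_i(Q\alpha)_i\Big\}+O_P(r_n).\tag{A.4}$$

*Proof.* The columns of $V$ span the same space as $1,A,S,U$. Let $H$ have rows $H_i^\top=S_iR_i^\top=(S_i,U_i)$, and let $Y^*=Y-\tau_YS/2$. Partitioned regression gives
$$\hat\tau_h-\tau_Y=2\,(1,0)(H^\top QH)^{-1}H^\top QY^*$$
whenever the inverse exists. Condition on $\mathcal Z$ and $A$, which fixes $Q$. By (A.1) and (A.2),
$$\mathbb EH_i=hs_iA_iR_i+O(h^3),\qquad \operatorname{Var}H_i=R_iR_i^\top+O(h^2),$$
$$\mathbb EY_i^*=\alpha_i+O(h),\qquad \operatorname{Cov}(H_i,Y_i^*)=R_i\{\tfrac12(\tau_i-\tau_Y)+h\beta_iA_i\}+O(h^2).$$
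Lemma A.1 gives $H^\top QH/N=\hat G+O_P(r_n)$, and this matrix has a bounded inverse w.p.a.1 by Lemma A.3. Applying Lemma A.1 to $H^\top QY^*/N$ yields (A.4). ∎

### A.3 Proof of Theorem 1

By (A.3) and $\sum_i\ell_i\le p+2$, the first term in (A.4) is $O_P(r_n+\Delta_n\pi_n)$. In the other two terms, replacing $\hat g$ by $g$ costs $hO_P(\pi_n+r_n)$. The second term is then itself $hO_P(\pi_n+r_n)$, by (A.3) and $\int a\kappa=0$.

Since $h\pi_n=p/n$, it remains to show the following for $b_i=g(A_i)A_is_i$:
$$N^{-1}b^\top Q\alpha=O_P(r_n+\sqrt{\pi_n})\ \text{ in general},\qquad N^{-1}b^\top Q\alpha=O_P(r_n+\pi_n)\ \text{ under (BL)}.$$
The left side is always bounded. Passing to subsequences, we may therefore assume $\pi_n\to0$.

Let $L=\operatorname{span}(1,Z)$ and $a_i=A_i-\mu_1/\mu_0$. For $x\in\{a,b\}$ we have $\mathbb E(K_ix_i\mid\mathcal Z)=O(h^2)$. Subtracting a $\mathcal Z$-measurable term of order $h^2$ from $x_i$ makes this mean zero. Lemma A.2 then gives
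$$\|\Pi_Lx\|_K=O_P(\sqrt p+h^2\sqrt N).$$
In particular, $a^\top Q_La=\|a\|_K^2-\|\Pi_La\|_K^2\ge cN$ w.p.a.1. We also have $|b^\top Q_La|\le CN$ and
$$b^\top Q\alpha=b^\top Q_L\alpha-\frac{b^\top Q_La}{a^\top Q_La}\,a^\top Q_L\alpha.$$
It thus suffices to bound $x^\top Q_L\alpha$ for $x\in\{a,b\}$. For any $\mathcal Z$-measurable $\alpha'\in\alpha+L$ with $\|\alpha'\|^2\le CN$,
$$x^\top Q_L\alpha=\langle x,\alpha'\rangle_K-\langle\Pi_Lx,\Pi_L\alpha'\rangle_K=O_P\big(Nr_n+\sqrt p\,\|\Pi_L\alpha'\|_K\big).\tag{A.5}$$
Taking $\alpha'=\alpha$ proves the general bound.

Under (BL), let $\alpha'$ be the residual from regressing $\alpha$ on $L$ with weights $\mathbb E(K_i\mid\mathcal Z)\in[c,1]$. Let $\zeta_i^\top$ be the rows of a matrix whose columns are a Euclidean orthonormal basis of $L$, so that $\|\zeta_i\|^2=1-M_{ii}$. Then
$$\|\Pi_L\alpha'\|_K^2=u^\top\Big(\sum_iK_i\zeta_i\zeta_i^\top\Big)^{-1}u,\qquad u=\sum_iK_i\alpha_i'\zeta_i.$$
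By construction $\mathbb E(u\mid\mathcal Z)=0$, so $\mathbb E(\|u\|^2\mid\mathcal Z)\le\sum_i\alpha_i'^2\|\zeta_i\|^2=O_P(p)$.

For the matrix we use the Chernoff bound of Tropp (2012, Theorem 1.1). Consider a sum of independent positive semidefinite $k\times k$ matrices, each of norm at most $\Lambda$, whose mean has smallest eigenvalue at least $c$. The bound states that the smallest eigenvalue of the sum is below $c/2$ with probability at most $ke^{-c/(8\Lambda)}$. Here $k\le n$ and $\Lambda=o_P(1/\log n)$. Hence $\|\Pi_L\alpha'\|_K=O_P(\sqrt p)$, and (A.5) completes the proof. ∎

### A.4 Proof of Theorem 2

The function $\kappa$ is positive to the left of $a_0=\mu_2/\mu_1\in(0,1)$ and negative to its right. Since $K$ is non-increasing and not constant, every strictly increasing function $\varphi$ on $[0,1]$ satisfies
$$\int_0^1\varphi(K(a))\,\kappa(a)a\,da=\int_0^1\{\varphi(K(a))-\varphi(K(a_0))\}\,\kappa(a)a\,da>0.\tag{A.6}$$

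In both designs, $N=nh(1+o_P(1))$ and $q=nh/p\to\infty$, and the $A_i$ are uniform and independent of the covariates. Let $I_k$ be the set of units in the window with $Z_i^{(k)}\ne0$, and let $n_k=|I_k|$. Ratios over empty groups are set to zero.

**Design A.** Here $s_i=\tau_i=0$ and $\beta_i=\mathbb 1(Z_i=0)$. The definition of $\hat g$ gives $\sum_i\hat g(A_i)A_iQ_{ii}=0$. In (A.4) we may therefore replace $2\beta_i$ by the random sign $\chi_i=2\beta_i-1$, which is independent of $A_i$. Since $\sum_i\chi_iK_iA_iR_i=O_P(\sqrt N)$,
$$\hat\tau_h=-\frac hN\sum_i\chi_i\hat g(A_i)A_iK_i\ell_i+O_P(r_n).$$
The leverages for $\operatorname{span}(Z)$ are $K_i/\sum_{j\in I_k}K_j$ for $i\in I_k$, and zero if $Z_i=0$. The $\ell_i$ exceed them by a total of at most two. By Lemma A.3,
$$\hat\tau_h=\frac hN\left\{\sum_{k=1}^p\frac{\sum_{i\in I_k}K_i\kappa(A_i)A_i}{\sum_{i\in I_k}K_i}+o_P(p)\right\}+O_P(r_n).$$
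The ratios are bounded and identically distributed. Each converges in probability, and hence in mean, to $C_1$. This proves the expansion, and $C_1>0$ by (A.6).

**The post-Lasso estimator.** Let $p\log n=o(nh)$. Bernstein's inequality and a union bound show that, uniformly in $k$,
$$n_k=(\tfrac12+o_P(1))q,\qquad \sum_{i\in I_k}K_i=(\tfrac12\mu_0+o_P(1))q,\qquad \sum_{i\in I_k}K_i\varepsilon_i=o_P(q).$$
The first relation implies (BL).

Any Lasso solution $(\tilde\theta,\tilde\gamma)$ minimizes $\|Y-V\theta-Z\gamma\|_K^2+\sum_k\lambda_k|\gamma_k|$, where $\lambda_k\le C\sqrt{n_k\log n}=o_P(q)$ uniformly. Write $Y=Z\mathbf 1+e$ with $|e_i-\varepsilon_i|\le h$, and put $v=V\tilde\theta+Z(\tilde\gamma-\mathbf 1)$. This vector lies in a space of dimension at most $p+4$ that is independent of $\varepsilon$. Comparing the objective with its value at $(0,\mathbf 1)$ gives
$$\|v\|_K^2\le2\langle v,e\rangle_K+\sum_k\lambda_k\le\|v\|_K\,O_P(\sqrt p+h\sqrt N)+o_P(N).$$
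Thus $\|v\|_K^2=o_P(N)$. For the units with $Z_i=0$ we have $v_i=V_i^\top\tilde\theta$, and their weighted Gram matrix, divided by $N$, has a positive definite limit. Hence $\tilde\theta=o_P(1)$.

If $\tilde\gamma_k=0$, the first-order condition requires
$$2\Big|\sum_{i\in I_k}K_i(1+\varepsilon_i-V_i^\top\tilde\theta)\Big|\le\lambda_k.$$
The left side is $(\mu_0+o_P(1))q$ uniformly in $k$. All covariates are therefore selected w.p.a.1.

**Design B.** Here $\tau_i=\beta_i=0$ and $s_i=\alpha_i=\xi_i$. Put $\Xi=\operatorname{diag}(\xi)$ and $b_i=g(A_i)A_i$. Lemmas A.3 and A.4 give
$$\hat\tau_h=\frac{2h}N(\Xi b)^\top Q\xi+O_P(h\pi_n+r_n).$$

We first remove the regressors $R=(1,A)$ from $Q$. Let $\bar Q$ be the matrix $Q_L$ for $L=\operatorname{span}(\Xi Z)$. It does not depend on $\xi$, and $Q_{\operatorname{span}(Z)}=\Xi\bar Q\Xi$. Partitioned regression gives
$$(\Xi b)^\top Q\xi=b^\top\bar Q\mathbf 1-(b^\top\bar Q\Xi R)\,(R^\top\Xi\bar Q\Xi R)^{-1}(R^\top\Xi\bar Q\mathbf 1).$$
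Apply Lemma A.1 to the signs $\xi_i$. The two outer factors are $O_P(\sqrt N)$. The middle matrix is $\sum_i\bar Q_{ii}R_iR_i^\top+O_P(\sqrt N)$, and its inverse is $O_P(1/N)$ by Lemma A.3. The correction is therefore $O_P(1)$.

Next, $b^\top\bar Q\mathbf 1=\sum_iK_ib_i-\sum_kF_k$, where $\sum_iK_ib_i=O_P(\sqrt N)$ and
$$F_k=\Big(\sum_{i\in I_k}\kappa(A_i)A_iD_i\Big)\frac{\sum_{i\in I_k}K_iD_i}{\sum_{i\in I_k}K_iD_i^2}.$$
The ratio is at most one because $D_i\ge1$. The first factor is a sum of centered terms, and $\mathbb ED_i^2\le2$. Hence $\mathbb E(F_k^2\mid n_k)\le Cn_k$. The $F_k$ are independent given the group sizes, so
$$\sum_kF_k=\sum_k\mathbb E(F_k\mid n_k)+O_P(\sqrt N).$$

Along any sequence with $n_k/q\to1$, the number of units in $I_k$ with $D_i=\sqrt q$ converges in law to a Poisson variable $J$ with mean one. The law of large numbers and the central limit theorem for the other units give
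$$\frac{F_k}{\sqrt q}\overset d\to\mu_0\,\frac{\mathcal G+\sum_{j\le J}\kappa(A_j')A_j'}{\mu_0+\Gamma},\qquad \Gamma=\sum_{j\le J}K(A_j').$$
Here the centered normal variable $\mathcal G$, the count $J$ and the uniform variables $A_j'$ are independent. Second moments are bounded, so the means converge as well. Using $j\,\mathbb P(J=j)=\mathbb P(J=j-1)$, the limiting mean is $-C_2/2$, where
$$C_2=-2\mu_0\,\mathbb E\int_0^1\frac{\kappa(a)a}{\mu_0+\Gamma+K(a)}\,da.$$
This constant is positive by (A.6) with $\varphi(x)=-1/(\mu_0+\Gamma+x)$.

Finally, $n_k/q\to1$ in probability, and $\mathbb E(F_k\mid n_k)/\sqrt q$ is bounded in $L^2$. These identically distributed variables therefore converge to $-C_2/2$ in $L^1$, and $\sum_k\mathbb E(F_k\mid n_k)=-p\sqrt q\,(C_2/2+o_P(1))$. Part (b) follows, since $p\sqrt q/N=\sqrt{\pi_n}(1+o_P(1))$ and $\pi_n=o(\sqrt{\pi_n})$. ∎

### A.5 Proof of Theorem 3

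All moments in this section are conditional on $\mathcal Z$. Put $\tilde\tau_i=\tau_i-\bar\tau$, $\tilde Y=Y-\bar\tau S/2$ and $[x,y]=x^\top My/d$. Note that $M\mathbf 1=0$ and $\sum_i\omega_i\tilde\tau_i=0$.

**Part (a).** The instrument $w_i$ is an odd function of $U_i$, and $\int a\kappa=0$. From (A.1) and (A.2) we obtain
$$\mathbb Ew_i=O(h^3),\qquad \mathbb ES_i=O(h),\qquad \mathbb EU_i=O(h),\qquad \mathbb EA_i=\tfrac12+O(h^2),$$
$$\mathbb Ew_iS_i=1+h^2t_i(C_{\mathcal B}-\tfrac13)+O(h^3),\qquad \mathbb Ew_iU_i=O(h^2),\qquad \mathbb Ew_iA_i=hC_{\mathcal B}s_i+O(h^3),$$
$$\mathbb Ew_i\tilde Y_i=\tfrac12\tilde\tau_i\,\mathbb Ew_iS_i+h^2C_{\mathcal B}(s_i\delta_i+\psi_i)+O(h^3),$$
$$\operatorname{Cov}(U_i,\tilde Y_i)=\tfrac14\tilde\tau_i+O(h),\qquad \operatorname{Cov}(A_i,\tilde Y_i)=\tfrac h{12}(\delta_i+\tfrac12s_i\tilde\tau_i)+O(h^2).$$
Let $\delta^*=\bar\delta+\operatorname{cov}_\omega(s,\tau)/2$. By Lemma A.1, the following relations hold up to errors $O_P(r_n)$:
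$$[w,T]=\tfrac12,\qquad [w,w]=C_{\mathcal S},\qquad [w,U]=0,\qquad [w,A]=hC_{\mathcal B}\bar s,$$
$$[U,U]=\tfrac13,\qquad [A,A]=\tfrac1{12},\qquad [A,\tilde Y]=\tfrac h{12}\delta^*.$$
The terms $[U,A]$, $[A,T]$ and $[U,\tilde Y]$ are $O_P(h+r_n)$.

Write $\tilde M\tilde Y=M(\tilde Y-\eta_1U-\eta_2A)$. The normal equations give $\eta_1=O_P(h+r_n)$ and $\eta_2=h\delta^*+O_P(r_n)$. The corresponding coefficients for $T$ are $O_P(1)$ and $O_P(h+r_n)$, and those for $w$ are $o_P(1)$. Therefore
$$\frac{w^\top\tilde MT}d=\tfrac12+O_P(r_n),\qquad \frac{w^\top\tilde Mw}d=C_{\mathcal S}+o_P(1),\qquad \frac{w^\top\tilde M\tilde Y}d=[w,\tilde Y]-h^2C_{\mathcal B}\bar s\delta^*+o_P(r_n).$$
Moreover, $\mathbb E[w,\tilde Y]=\sum_i\omega_i\mathbb Ew_i\tilde Y_i+O(h^3)$. Collecting terms,
$$\check\tau_h-\bar\tau=h^2\mathcal B_n+2W/d+o_P(r_n),\qquad W=w^\top M\tilde Y-\mathbb E\,w^\top M\tilde Y.$$
Lemma A.1 gives $W=O_P(\sqrt N)$, which proves the first claim.

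For the instrument $w_i'=w_i/M_{ii}$, the same moments give $[w',U]=O_P(r_n)$ and $[w',A]=O_P(h+r_n)$. Consequently
$$\frac{w'^\top\tilde MT}d=\frac N{2d}+O_P(r_n),\qquad \frac{w'^\top\tilde M\tilde Y}d=\frac1{2d}\sum_i\tilde\tau_i+O_P(r_n).$$
The estimator is thus $N^{-1}\sum_i\tau_i+O_P(r_n)$, which equals $\tau_Y+O_P(r_n)$ by (A.3).

**The variance and part (c).** Let $x=w-\mathbb Ew$, $y=\tilde Y-\mathbb E\tilde Y$ and $\rho=M\,\mathbb E\tilde Y$. Then $\|\rho\|^2\le CN$. Since $\|\rho-M\alpha\|=O(h\sqrt N)$, (RES) gives $\max_i|\rho_i|=o_P(\sqrt N)$.

Up to $O_P(h^3\sqrt N)$, the variable $W$ equals $W_0=x^\top\rho+x^\top My-\mathbb E\,x^\top My$. Put $\Omega=\operatorname{Var}W_0$ and $\mathcal S_n^2=4\Omega/d^2$. With $c_i=\mathbb Ex_iy_i$ and $v_i=\mathbb Ey_i^2$,
$$\Omega=\sum_i\Big\{\rho_i^2\,\mathbb Ex_i^2+2\rho_iM_{ii}\,\mathbb Ex_i^2y_i+M_{ii}^2(\mathbb Ex_i^2y_i^2-c_i^2)\Big\}+\sum_{i\ne j}M_{ij}^2(v_j\,\mathbb Ex_i^2+c_ic_j).$$
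Because $w_i^2$ depends only on $A_i$, the following relations hold up to $O(h)$:
$$\mathbb Ex_i^2=C_{\mathcal S},\qquad \mathbb Ex_i^2y_i=0,\qquad \mathbb Ex_i^2y_i^2=C_{\mathcal S}v_i,$$
$$c_i=\tfrac12\tilde\tau_i,\qquad v_i=c_i^2+\tfrac12\{\sigma_+^2(Z_i)+\sigma_-^2(Z_i)\}.$$
Using $\sum_iM_{ij}^2=M_{jj}$, we obtain
$$\Omega=C_{\mathcal S}\Sigma+\Psi+O(hN),\tag{A.7}$$
where
$$\Sigma=\|\rho\|^2+\sum_iM_{ii}v_i=\mathbb E\|M\tilde Y\|^2\asymp N,\qquad \Psi=\sum_{i\ne j}M_{ij}^2c_ic_j-\sum_iM_{ii}^2c_i^2.$$
The inequality $|c_ic_j|\le(c_i^2+c_j^2)/2$ gives
$$-\sum_iM_{ii}c_i^2\le\Psi\le\sum_iM_{ii}(1-2M_{ii})c_i^2.$$
Hence $|\Psi|\le\Sigma$ for large $n$. Also $\Psi=o(N)$ if $\Delta_n\to0$, and $\Psi\le0$ if no $M_{ii}$ lies in $(0,1/2)$. Since $\int_0^1\kappa(a)(4-6a)\,da=4=\int_0^1(4-6a)^2\,da$, the Cauchy–Schwarz inequality gives $C_{\mathcal S}\ge4$. In particular $\Omega\asymp N$.

The residual vector $\tilde M(Y-\check\tau_hT)$ differs from $M\tilde Y$ by $o_P(\sqrt N)$ in norm, because $\eta_1$, $\eta_2$ and $\check\tau_h-\bar\tau$ are $o_P(1)$. By Lemma A.1, $\|M\tilde Y\|^2=\Sigma+O_P(\sqrt N)$. Thus $\widehat{\rm se}^2=4C_{\mathcal S}\Sigma(1+o_P(1))/d^2$, and
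$$\mathcal S_n^2/\widehat{\rm se}^2=1+\Psi/(C_{\mathcal S}\Sigma)+o_P(1).$$
This proves (c).

**Part (b).** Let $M^<$ be the strictly lower triangular part of $M$. Then $W_0$ is the sum of the martingale differences
$$\mathcal D_i=x_i\{\rho_i+(M^<y)_i\}+y_i(M^<x)_i+M_{ii}(x_iy_i-c_i).$$
Let $\mathcal V$ be the sum of their variances given the preceding units. By Heyde and Brown (1970), the Kolmogorov distance between $W_0/\sqrt\Omega$ and $\mathcal N(0,1)$ is at most
$$C\Big\{\Omega^{-2}\Big(\sum_i\mathbb E\mathcal D_i^4+\operatorname{Var}\mathcal V\Big)\Big\}^{1/5}.$$
The rows of $M^<$ have norm at most one, and $x_i$ is bounded. Hence $\sum_i\mathbb E\mathcal D_i^4\le C(N+\sum_i\rho_i^4)=o_P(N^2)$.

Dyadic splitting writes $M^<$ as a sum of $\lceil\log_2N\rceil$ matrices, each consisting of submatrices of $M$ on disjoint rows and columns. Thus $\|M^<\|\le\lceil\log_2N\rceil$. Apart from a constant, $\mathcal V$ is a sum of a fixed number of terms of the forms
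$$u^\top(M^<)^\top\Lambda M^<u'\qquad\text{and}\qquad a^\top M^<u.$$
Here $u,u'\in\{x,y\}$, while $\Lambda$ and $a$ are $\mathcal Z$-measurable, with $\Lambda$ diagonal and bounded and $\|a\|^2\le CN$. The terms of the first kind have variance $O(N\log^4N)$ by Lemma A.1, and those of the second kind have variance $O(N\log^2N)$.

The conditional Kolmogorov distance therefore tends to zero in probability. Since $nh^5=O(1)$ implies $r_n=O((nh)^{-1/2})$, the expansion from part (a) completes the proof. ∎
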